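# Variance-Aware Dueling Bandits beyond Linear Rewards: A Quasi-Polynomial Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In dueling bandits, an agent learns from comparisons between pairs of arms. Di et al. (2024) proved a variance-aware regret bound for linear rewards and proposed extending it to reward classes of bounded eluder dimension $d$. We determine how far such an extension can go. We construct an explicit class on which noiseless rewards allow regret at most $d$, while noiseless comparisons force linear regret for $d^{\Omega(\log d)}$ rounds. A Ramsey-type argument shows that the exponent has the right order. More generally, for a fixed arm set, horizon $T$ and Bradley–Terry noise of scale $\sigma\in[0,1]$, the minimax regret is
$$\sigma\sqrt T+\min\{T,\ 1/\sigma,\ d^{\Theta(\log d)}\}$$
up to factors polynomial in $d$ and $\log T$. When the eluder dimension is centered at one function, the last entry becomes $\exp(\tilde\Theta(d^{1/3}))$. Thus removing the comparison noise can make learning superpolynomially harder.

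## 1 Introduction

A bandit problem with numerical rewards becomes easier as its noise decreases. If the reward function belongs to a class of eluder dimension $d$ (Russo and Van Roy, 2013) and is observed exactly, an optimistic agent plays a suboptimal arm at most $d$ times.

In dueling bandits, the agent only learns which of two arms is preferred. For linear rewards in $\mathbb R^d$, Di et al. (2024) obtained regret $\tilde O\big(d\sqrt{\sum_t\sigma_t^2}+d\big)$, where $\sigma_t^2$ is the variance of the $t$-th comparison and factors depending on the slope of the link function are suppressed. They interpret this as $\tilde O(d)$ regret for deterministic comparisons, and they name bounded eluder dimension as the next target.

A deterministic comparison, however, reveals order and hides magnitude. A small eluder dimension guarantees that candidate rewards differ in value, but it need not guarantee that they differ in order. We therefore ask:

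> *How large must the variance-free part of the regret be for a reward class of eluder dimension $d$?*

The answer is quasi-polynomial in $d$. Our contributions are the following.

- **Lower bound.** We construct a class of eluder dimension at most $d$ on which every algorithm needs $d^{\Omega(\log d)}$ deterministic comparisons. The arm set is fixed and the optimality gap is at least $1/4$. The dimension bound holds at every scale, even after adding arbitrary constants to the rewards.
- **Matching upper bound.** We give an algorithm with regret $\tilde O\big(d\sigma\sqrt T+d^2\min\{d/\sigma,d^{O(\log d)}\}\big)$. The dependence on $1/\sigma$ is linear, and our lower bound shows that this is necessary.
- **Dependence on the definition.** Three standard versions of the eluder dimension give three different answers: polynomial, $d^{\Theta(\log d)}$ and $\exp(\tilde\Theta(d^{1/3}))$.
- **Changing arm sets.** For deterministic comparisons, the same thresholds determine how long regret can remain linear when an adversary chooses the arm sets.

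**Notation.** We write $[n]=\{1,\dots,n\}$. The letters $c,C$ in asymptotic bounds denote positive universal constants. In regret bounds, $\tilde O$ hides powers of $\log(dT)$. An arm is $\epsilon$-optimal if its reward is within $\epsilon$ of the maximum.

## 2 Related Work

**Dueling Bandits.** Linear rewards were studied by Saha (2021), Bengs et al. (2022) and Di et al. (2024). Sekhari et al. (2023) treated general preference functions through an eluder dimension on pairs of arms. Ben Yahmed et al. (2026) and Zhang et al. (2026) used localized dimensions on pairs to remove the inverse slope of the link from the leading term. Their additive terms remain exponential in the reward range, which corresponds to our $1/\sigma$.

**Rewards versus Comparisons.** The closest work is Wang et al. (2023). They simulate $\epsilon$-accurate rewards with $\tilde O(d^2/(\kappa^2\epsilon^2))$ comparisons, where $d$ is the eluder dimension of the reward class augmented with constants and $\kappa$ is the minimum slope of the link. They also show that deterministic comparisons may fail to determine an optimal policy in reinforcement learning. In our setting comparisons do determine the best arm, and the question is how many are needed. To our knowledge, no superpolynomial lower bound in terms of $d$ was known for this question. For variance-aware bounds with numerical rewards, see Jia et al. (2024).

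**Techniques.** Encoding the best arm in the values of other arms is a familiar device (Amin et al., 2011; Brukhim et al., 2025). Our encoding must also preserve order and keep the eluder dimension small. Our sampling argument follows Clarkson (1995) and the inference dimension method of Kane et al. (2017), which Cohen-Addad et al. (2025) applied to linear optimization. We extract homogeneous trees by repeated splitting, as in Alon et al. (2005), and use a Ramsey lemma for trees that appears in Alon et al. (2019).

## 3 Problem Setup

The agent knows a finite arm set $\mathcal A$, a finite class $\mathcal F\subseteq[0,1]^{\mathcal A}$, a noise scale $\sigma\in[0,1]$ and a horizon $T\ge2$. The reward $f^*\in\mathcal F$ is unknown. In round $t$ the agent selects $x_t,y_t\in\mathcal A$ and observes $o_t\in\{0,1\}$. For $\sigma>0$,
$$\mathbb P(o_t=1\mid\text{past},x_t,y_t)=\mu\big((f^*(x_t)-f^*(y_t))/\sigma\big),\qquad \mu(z)=1/(1+e^{-z}).$$
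Each $f$ induces a strict order $\succ_f$ on the arms, with ties broken by a fixed known order. Its top arm is denoted by $a_f$. For $\sigma=0$ the feedback is $o_t=\mathbb 1\{x_t\succ_{f^*}y_t\}$, so every comparison has variance zero. As in Di et al. (2024), we use the average regret
$$\mathrm{Regret}(T)=\frac12\sum_{t=1}^T\big[2\max f^*-f^*(x_t)-f^*(y_t)\big].$$

An *eluder sequence* for a function class $\Psi$ consists of points $z_1,\dots,z_n$ and witnesses $\psi_1,\dots,\psi_n\in\Psi$ such that, for some scale $\eta>0$,
$$|\psi_k(z_k)|>\eta\quad\text{and}\quad\sum_{j<k}\psi_k(z_j)^2\le\eta^2\qquad\text{for all }k\in[n].$$
Let $e(\Psi)$ be the maximum length of such a sequence.

**Definition 3.1.** With $f,g$ ranging over $\mathcal F$ and $\theta$ over $\mathbb R$, set
$$\dim_{\rm E}(\mathcal F)=e\big(\{f-g+\theta\}_{f,g,\theta}\big),\qquad \dim_{\rm ctr}(\mathcal F)=\max_g\ e\big(\{f-g+\theta\}_{f,\theta}\big),$$
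$$\dim_{\rm pair}(\mathcal F)=e\big(\{(x,y)\mapsto(f-g)(x)-(f-g)(y)\}_{f,g}\big).$$

The first is the dimension of Russo and Van Roy (2013) for $\mathcal F+\mathbb R$, maximized over scales. The second is its centered variant (Foster et al., 2021; Li et al., 2022), and $\dim_{\rm ctr}\le\dim_{\rm E}$. Allowing all scales and all constants only strengthens our lower bounds.

For $\star\in\{\mathrm E,\mathrm{ctr},\mathrm{pair}\}$ and an integer $d\ge2$, define
$$\mathfrak R_\star(d,\sigma,T)=\sup_{\mathcal A,\mathcal F}\ \inf_{\text{algorithm}}\ \max_{f^*\in\mathcal F}\mathbb E[\mathrm{Regret}(T)],$$
where the supremum is over classes with $\dim_\star(\mathcal F)\le d$ and $\log_2|\mathcal F|\le d$.

## 4 Algorithm

### 4.1 Overview of the Algorithm

The algorithm maintains a set $V\subseteq\mathcal F$ of plausible rewards. It first finds one good arm, then discards hypotheses that recommend costly arms, and finally refines its estimates among the remaining candidates. The last stage adapts the anchored measurements of Wang et al. (2023).

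Put $\epsilon=\max\{\sigma,1/T\}$ and $b=\lceil64\sqrt d\rceil$. A *batch from $U\subseteq\mathcal F$* is the set of top arms of $4N$ independent uniform draws from $U$, where $N$ is specified in (B.1). The subroutines Duel and Sort are defined in Section 4.2.

**Algorithm 1 (Sample, Sort and Eliminate).** Initialize $V=U=\mathcal F$. Stop whenever round $T$ ends.

1. **Find an anchor.** While $U\ne\emptyset$, draw a batch $S$ from $U$, call $\mathrm{Sort}(S)$, and set
$$U\leftarrow\{f\in U\cap V:\ \max\nolimits_Sf<\max f-\epsilon\}.$$
Then sort the union of all batches and let $a$ be its top arm. If $\sigma\le1/T$, play $(a,a)$ in all remaining rounds.

2. **Remove costly candidates.** While the set
$$U=\{f\in V:\ g(a_f)<g(a)-4\sigma\text{ for some }g\in V\}$$
is nonempty, draw a batch $S$ from it and call $\mathrm{Sort}(S\cup\{a\})$.

3. **Refine.** For $\rho=6\sigma,3\sigma,3\sigma/2,\dots$:
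   - Fix $\mathcal B=\{a_f:f\in V\}$ and a new anchor $a\in\mathcal B$. If $\rho\le1/T$, play $(a,a)$ in all remaining rounds.
   - While some $y\in\mathcal B$ and $f,g\in V$ satisfy $|(f-g)(y)-(f-g)(a)|>\rho/4$, compute $\hat\Delta=\mathrm{Duel}(y,a,\rho/b)$ and delete from $V$ every $f'$ with $|f'(y)-f'(a)-\hat\Delta|>\rho/b$.

### 4.2 Sorting with Clipped Estimates

For $\sigma=0$, $\mathrm{Sort}(S)$ sorts $S$ exactly and deletes from $V$ every function that orders $S$ differently.

For $\sigma>0$, let $\phi$ clip its argument to $[-8\sigma,8\sigma]$. The call $\mathrm{Duel}(x,y,\tau)$ plays $(x,y)$ for $\lceil C\sigma^2\tau^{-2}\log T\rceil$ rounds. It returns $\phi(\sigma\mu^{-1}(\hat p))$, where $\hat p$ is the empirical winning frequency of $x$. This is an $O(\sigma)$-Lipschitz function of $\hat p$. By Hoeffding's inequality, the output is within $\tau$ of $\phi(f^*(x)-f^*(y))$ with probability at least $1-T^{-2}$.

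The call $\mathrm{Sort}(S)$ runs QuickSort with uniformly random pivots. It compares two arms by the sign of a Duel estimate $\hat\Delta$ with tolerance $\tau=\sigma/(4b)$, breaking ties by the fixed order. We extend $\hat\Delta$ antisymmetrically, with $\hat\Delta(x,x)=0$.

If $x$ precedes $y$ in the output, let $p$ be the pivot that separated them, possibly $x$ or $y$ itself. Define
$$\tilde\Delta(x,y)=\phi\big(\hat\Delta(x,p)+\hat\Delta(p,y)\big).$$
Sort deletes every $f\in V$ with $|\phi(f(x)-f(y))-\tilde\Delta(x,y)|>2\tau$ for some such pair. In this way it tests all pairs while dueling only a nearly linear number of them.

## 5 Main Results

### 5.1 Minimax Regret Bounds

Our bounds involve the following thresholds.

| $\star$ | Lower threshold $\underline N_\star$ | Upper threshold $\overline N_\star$ |
|---|---|---|
| E | $d^{\,c\log d}$ | $d^{\,C\log d}$ |
| ctr | $\exp(c\,d^{1/3})$ | $\exp(C\,d^{1/3}\log^2d)$ |
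| pair | not used | $C\,d^{3/2}$ |

Expressions with $\sigma$ in the denominator are read as $+\infty$ when $\sigma=0$.

**Theorem 5.1.** Let $\star\in\{\mathrm E,\mathrm{ctr}\}$ and let $d$ exceed a universal constant. For all $\sigma\in[0,1]$ and $T\ge2$,
$$\mathfrak R_\star(d,\sigma,T)\ge c\left(\sigma\sqrt T+\min\Big\{T,\ \frac1{\sigma\log(e/\sigma)},\ \underline N_\star\Big\}\right).$$

**Theorem 5.2.** Let $\star\in\{\mathrm E,\mathrm{ctr},\mathrm{pair}\}$, $\dim_\star(\mathcal F)\le d$ and $\log_2|\mathcal F|\le d$. For all $\sigma\in[0,1]$, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Regret}(T)]=\tilde O\Big(d\sigma\sqrt T+d^2\min\{d/\sigma,\ \overline N_\star\}\Big).$$

Theorem 5.1 also applies to the contextual setting, which includes fixed arm sets. For deterministic comparisons, its thresholds remain the right ones there.

**Theorem 5.3.** Under the assumptions of Theorem 5.2, let $\sigma=0$. Suppose that an adaptive adversary offers a nonempty set $\mathcal A_t\subseteq\mathcal A$ in round $t$, and that regret is measured against its best arm. Then some algorithm has expected regret $\tilde O\big(\sqrt{d\,\overline N_\star T}\big)$.

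**Remark 5.4.** With noiseless numerical rewards, play the top arm of a consistent function with the largest maximum. In a suboptimal round, this function agrees with $f^*$ at all earlier arms and differs at the current one. The suboptimal rounds thus form an eluder sequence, and there are at most $\dim_{\rm ctr}(\mathcal F)$ of them. In contrast, Theorem 5.1 excludes every dueling bound of the form
$$\mathrm{poly}\big(\dim_{\rm E}(\mathcal F),\log|\mathcal F|,\log T\big)\cdot\Big(1+\sqrt{\textstyle\sum_t\sigma_t^2}\Big).$$
This does not contradict the theorem of Di et al. (2024), which concerns linear rewards and retains factors of the inverse slope.

**Remark 5.5.** Take $d=\lceil e^{C\sqrt{\log T}}\rceil$ for $\star=\mathrm E$, or $d=\lceil C\log^3T\rceil$ for $\star=\mathrm{ctr}$. Then $d=T^{o(1)}$ and $\underline N_\star\ge T$. For $\sigma=T^{-\alpha}$ with fixed $\alpha\ge0$, our theorems give
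$$\mathfrak R_\star=T^{\max\{1/2-\alpha,\ \min\{\alpha,1\}\}+o(1)}.$$
As the noise decreases, the exponent falls from $1/2$ to $1/4$ and then rises to $1$.

**Remark 5.6.** The proof of the second term in Theorem 5.1 shows that the agent is likely never to play the best arm. That term therefore also bounds weak regret. If the agent may rank $K$ arms noiselessly per round, the same proof gives $\Omega(\min\{T,\lfloor\underline N_\star/(2K)\rfloor\})$. Hence subsets of polynomial size, the other extension proposed by Di et al. (2024), do not remove the barrier.

### 5.2 Proof Sketch

For the lower bound, the arms are the leaves of a tree of depth $h$ and degree $2^h$. Each reward decreases from left to right, except for a spike at one leaf. Comparisons must search through $2^{h^2}$ leaves to find the spike. The reward values also carry a Reed–Solomon encoding of its position, so two rewards can have a common difference on only $O(h)$ subtrees. This limits eluder sequences to length $2^{O(h)}$.

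For the upper bound, the only obstacle to sampling and sorting is a long *staircase*: a sequence of rewards, each nearly decreasing along the top arms of its predecessors and then jumping at its own. Bounded monotone functions are nearly constant on most blocks of a fine partition. At a polynomial loss in size, we can therefore extract two parts of a staircase such that all rewards in the second look alike on the first. After $\log_2d+O(1)$ repetitions we obtain an eluder sequence of length $d+1$. Staircases thus have length at most $d^{O(\log d)}$, up to a logarithm. Complete proofs are in Appendices A–E.

## 6 Conclusion

Variance-aware guarantees extend to bounded eluder dimension, but their variance-free term must be quasi-polynomial. It becomes stretched-exponential for the centered dimension and is polynomial for the dimension on pairs. We have not matched the constants in the exponents or the $\log^2d$ factor in the centered case. Noisy comparisons with changing arm sets also remain open, as do algorithms that avoid enumerating $\mathcal F$.

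## A Proof of Theorem 5.1

Order the strings in $\{0,\dots,w-1\}^h$ lexicographically. A *subtree* is the set of strings with a given prefix. The *cells of a string $u$* are the singleton $\{u\}$ and the subtrees $Q_u(\ell,z)$ with prefix $u_1\cdots u_{\ell-1}z$, where $\ell\in[h]$ and $z\ne u_\ell$. They partition the strings. Every subtree that omits $u$ lies in one cell of $u$.

Assign to $Q_u(\ell,z)$ the slot
$$m_u(\ell,z)=\begin{cases}(\ell-1)w+z,&z<u_\ell,\\(2h-\ell)w+z,&z>u_\ell.\end{cases}$$
Slots lie in $\{0,\dots,2hw-1\}$ and increase strictly with the lexicographic order of the cells. A slot also determines its level $\ell$.

We use two choices of parameters.

- **Case E.** Let $w=2^h$, let $p$ be a prime in $[hw,2hw]$, and let $P_u(t)=\big(\sum_{\ell=1}^hu_\ell t^\ell\big)\bmod p$.
- **Case ctr.** Let $w=2$, $p=1$ and $P_u\equiv0$.

Put $M=2hwp$ and define
$$G_u(u)=-2M,\qquad G_u(x)=p\,m_u(\ell,z)+P_u\big((\ell-1)w+z\big)\quad\text{for }x\in Q_u(\ell,z).$$
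Then $G_u$ is constant on each cell of $u$, with distinct integer values on distinct cells. Away from $u$, it is nondecreasing and lies in $[0,M)$.

For $n\le w^h$, take the first $n$ strings as arms, and let $\mathrm{rk}(x)\in[n]$ be the position of $x$. The class $\mathcal F_n$ has one function for each arm $u$:
$$f_u(x)=\frac12-\frac{\mathrm{rk}(x)}{4n}-\frac{G_u(x)}{4M}.$$
We have $f_u(u)\in[3/4,1]$ and $f_u(x)\in[0,1/2]$ for $x\ne u$. Moreover,
$$f_u(x)-f_u(y)\ge\frac1{4n}\qquad\text{whenever }x<y\text{ and }u\notin\{x,y\}.\tag{A.1}$$

**Lemma A.1.** For every $n\le w^h$, we have $\dim_{\rm E}(\mathcal F_n)=O(h^464^h)$ in Case E and $\dim_{\rm ctr}(\mathcal F_n)=O(h^3)$ in Case ctr.

*Proof of Theorem 5.1.* Take $h=\lfloor(\log_2d)/7\rfloor$ in Case E, and $h=\lfloor c\,d^{1/3}\rfloor$ with small $c$ in Case ctr. For large $d$, Lemma A.1 gives $\dim_\star(\mathcal F_n)\le d$. Also $\log_2|\mathcal F_n|\le d$ and $w^h\ge\underline N_\star$, for a suitable constant in $\underline N_\star$.

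Let $n$ be the largest integer in $[1,w^h]$ with $4\sigma n\ln n\le1$. Then
$$n\ge c\min\big\{w^h,\ 1/(\sigma\log(e/\sigma))\big\}.$$
Suppose first that $n\ge4$, and put $T_0=\min\{T,\lfloor n/4\rfloor\}$.

Run any algorithm in a reference environment where the earlier string always wins and self-comparisons follow the model. It plays at most $n/2$ arms in $T_0$ rounds. Hence some arm $u$ remains unplayed with probability at least $1/2$.

Under $f_u$, by (A.1), a comparison avoiding $u$ departs from the reference answer with probability at most $e^{-1/(4n\sigma)}\le1/n$. Couple the two runs until the first departure or the first play of $u$. Under $f_u$, the arm $u$ then remains unplayed with probability at least $1/2-T_0/n\ge1/4$. Each round avoiding $u$ costs at least $1/4$, so the expected regret is at least $T_0/16\ge\min\{T,n\}/128$.

For the term $\sigma\sqrt T$, let $\sigma>0$. Take two arms with rewards $f_\pm=(1/2\pm\delta,\ 1/2\mp\delta)$, where $\delta=\sigma/(8\sqrt T)$. This class has $\dim_{\rm E}\le2$, since eluder sequences cannot repeat a point. With $z=2\delta/\sigma$, the KL divergence per round is at most $z(2\mu(z)-1)\le z^2/2=1/(32T)$. By Pinsker's inequality, the two transcript laws are within total variation $1/8$. On every transcript the two regrets sum to $2\delta T$. One of the expected regrets is therefore at least $7\delta T/8=\Omega(\sigma\sqrt T)$.

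If $n<4$, then $\sigma$ is bounded below by a constant, and the last bound already implies the theorem. Otherwise, take the larger of the two bounds. ∎

## B Proof of Theorems 5.2 and 5.3

Assume throughout that $\dim_\star(\mathcal F)\le d$. For an anchor $a$, write
$$\mathrm{err}_f(y,a)=(f-f^*)(y)-(f-f^*)(a).$$

**Lemma B.1.** Fix $a$ and $\eta>0$. Suppose that $(f_k,y_k)_{k\in[n]}$ satisfies $|\mathrm{err}_{f_k}(y_k,a)|>\eta$ for all $k$, and $|\mathrm{err}_{f_k}(y_j,a)|\le\eta/\sqrt d$ for all $j<k$. Then $n\le d$.

A sequence $f_1,\dots,f_n\in\mathcal F$, with top arms $a_i=a_{f_i}$, is a *staircase* if

- **(S1)** $f_i(a_k)\le f_i(a_j)+\epsilon/b$ for all $j<k<i$;
- **(S2)** $f_i(a_j)<f_i(a_i)-\epsilon$ for all $j<i$.

The following lemma is the main step of the upper bound.

**Lemma B.2.** Every staircase has length at most $s:=\lceil1+(1+\log_2T)\overline N_\star\rceil$.

We run Algorithm 1 with
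$$N=\min\{s,\ (d+1)\lceil2/\sigma\rceil\}.\tag{B.1}$$

For $\sigma=0$, call $f$ *compatible* with $S$ if $\succ_f$ and $\succ_{f^*}$ agree on $S$. For $\sigma>0$, require instead that
$$|\phi(f(x)-f(y))-\phi(f^*(x)-f^*(y))|\le\sigma/b\qquad\text{for all }x,y\in S.$$
If the true difference is at most $6\sigma$ in absolute value, then neither difference is clipped. So for $\sigma>0$, compatibility implies
$$|\mathrm{err}_f(x,y)|\le\sigma/b\qquad\text{for }x,y\in S\text{ with }|f^*(x)-f^*(y)|\le6\sigma.\tag{B.2}$$
Say that $f$ *escapes* $S$ if it is compatible with $S$ and $\max_Sf<\max f-\epsilon$. These notions do not depend on the observed noise.

**Lemma B.3.** If all its duels meet their tolerance, $\mathrm{Sort}(S)$ retains $f^*$ and retains only functions compatible with $S$. The reward of its top arm is at least $\max_Sf^*-\sigma$.

**Lemma B.4.** If $f_0,\dots,f_{4N}$ are independent draws from any distribution on $\mathcal F$, then $f_0$ escapes $\{a_{f_1},\dots,a_{f_{4N}}\}$ with probability at most $1/4$. For $\sigma=0$, this holds with any fixed strict total order in place of $\succ_{f^*}$.

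*Proof of Theorem 5.2.* We may assume $N\le T$, since otherwise the bound is trivial. Consider the process in which any Duel output that misses its tolerance is replaced by the true clipped difference. It agrees with the real process for $T$ rounds with probability at least $1-1/T$. At an additive cost of $1$, we may analyze this process. In it, $f^*\in V$ throughout Stages 1 and 2 by Lemma B.3.

By Lemma B.4 and Markov's inequality, conditionally on the past, a batch from $U$ is escaped by at most half of $U$ with probability at least $1/2$. Call such a batch *good*.

**Stage 1.** Every function remaining in $U$ escapes the last batch, so a good batch halves $U$. The number of iterations is therefore dominated by a sum of $d+1$ independent geometric variables of mean $2$. The function $f^*$ leaves $U$ only when a batch contains an $\epsilon$-optimal arm. By Lemma B.3, the final anchor is $2\epsilon$-optimal. If $\sigma\le1/T$, all remaining rounds together cost at most $2$.

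**Stage 2.** Now $\epsilon=\sigma$. The set $U$ can only shrink as $V$ shrinks. Call an iteration *near* if its batch contains an arm $y$ with $f^*(y)\ge f^*(a)-2\sigma$. Such an arm satisfies $|f^*(y)-f^*(a)|\le2\sigma$.

At the start of a near iteration, the definition of $U$ provides $g\in V$ with $|\mathrm{err}_g(y,a)|>2\sigma$. By (B.2), $g$ has error at most $\sigma/b$ at the corresponding arms of all earlier near iterations. Lemma B.1 allows at most $d$ near iterations.

In any other iteration, every retained $f$ satisfies $f(y)-f(a)\le-2\sigma+\sigma/b<-\epsilon$ for all $y\in S$. Hence it escapes $S$. Thus every iteration with a good batch either is near or halves $U$, and the expected number of iterations is at most $2(2d+1)$. At termination, taking $g=f^*$ shows that $a_f$ is $6\sigma$-optimal for every $f\in V$.

To bound the cost of sorting, draw the Duel result for each unordered pair in advance, independently of the pivots. By Lemma E.1, sorting $S$ takes $O(|S|\log|S|)$ duels in expectation. Each lasts $O(d\log T)$ rounds. Stages 1 and 2, including the sort of the union, therefore last $\tilde O(d^2N)$ rounds in expectation.

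**Stage 3.** We show by induction that, at level $\rho$, we have $f^*\in V$ and every arm of $\mathcal B$ is $\rho$-optimal. This holds for $\rho=6\sigma$. It implies that the true differences being measured are not clipped, so $f^*$ is retained.

Whenever $y$ is selected, one of $f,g$ has error greater than $\rho/8$ at $(y,a)$. Both have error at most $2\rho/b$ at the arms selected earlier in this level. By Lemma B.1, the level has at most $d$ duels. When it ends, all errors on $\mathcal B$ are at most $\rho/4$. Hence every $f\in V$ satisfies
$$f^*(a_{f^*})-f^*(a_f)\le f(a_{f^*})-f(a_f)+\rho/2\le\rho/2,$$
which completes the induction.

The level lasts $O(d^2\sigma^2\rho^{-2}\log T)$ rounds, each costing at most $\rho$. Its regret is at most
$$\min\{\rho T,\ O(d^2\sigma^2\rho^{-1}\log T)\}=O(d\sigma\sqrt{T\log T}).$$
There are $O(\log T)$ levels, and the final commitment costs at most $1$. Adding the three stages and using (B.1) proves the theorem. ∎

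*Proof of Theorem 5.3.* Let $V$ contain the functions consistent with all observations. In round $t$, restrict all functions to $\mathcal A_t$. Restriction does not increase any of the three dimensions, so Lemma B.4 applies with $N=s$.

If some pair is ordered each way by at least a third of $V$, play it. Otherwise, every pair has an orientation supported by more than two thirds of $V$. Any three of these orientations have a common supporter. They therefore contain no directed triangle and form a total order. Let $a$ be its top arm, and put
$$U=\{f\in V:\ f(a)<\max\nolimits_{\mathcal A_t}f-1/T\}.$$
If $U$ is empty, play $(a,a)$.

Otherwise, consider any distribution $\nu$ on $U$. Draw $4s$ functions from $\nu$, list their top arms together with $a$ in majority order, and select a consecutive pair uniformly. An independent $f\sim\nu$ that agrees with all consecutive pairs has $f(y)\le f(a)$ throughout the list. It therefore escapes the sampled arms with respect to the majority order. By Lemma B.4, $f$ disagrees on the selected pair with probability at least $(3/4)/(4s)\ge1/(6s)$.

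By the minimax theorem, there is one distribution over pairs on which every $f\in U$ disagrees with the majority with probability at least $1/(6s)$. Play from it with probability $\xi$, and play $(a,a)$ otherwise.

A split pair or a disagreement with the majority removes at least a third of $V$. This happens at most $\log_{3/2}|\mathcal F|\le2d$ times. Hence the expected number of unsplit rounds with $f^*\in U$ is at most $12sd/\xi$. The expected regret is at most $2d+\xi T+12sd/\xi+1$. Take $\xi=\sqrt{sd/T}$ if $sd\le T$. Otherwise the claim is trivial. ∎

## C Proof of Lemma A.1

Call $x_1,\dots,x_m$ *separated* if, for every $k\ge2$, some $G_u-G_v$ is constant on $x_1,\dots,x_{k-1}$ and takes a different value at $x_k$. Call it *separated around $v$* if the same $v$ works for every $k$. The terms of a separated sequence are distinct.

**Step 1: from eluder sequences to separated sequences.** Consider an eluder sequence at scale $\eta$, with witnesses $\psi_k$ of the form $f_u-f_v+\theta$. Any two values of a witness differ by at most $2$. If $\eta\ge4$, then $|\psi_k(x_j)|>\eta/2$ for all $j$, so the length is at most $4$.

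Suppose that $\eta<4$. For each $k$, at most $1024M^2$ indices $j<k$ satisfy $|\psi_k(x_j)|\ge1/(8M)$. Color the indices greedily with $1024M^2+1$ colors, so that $k$ never shares its color with such a $j$.

The values of $\psi_k$ lie in a translate of $(4M)^{-1}\mathbb Z$, which has at most one point in $(-1/(8M),1/(8M))$. So $\psi_k$ is constant on the earlier terms of its color. That constant has absolute value at most $\eta<|\psi_k(x_k)|$. Since $\psi_k=\theta-(G_u-G_v)/(4M)$, each color class is separated. For a centered eluder sequence, each class is separated around the center.

**Step 2: a counting bound.** Suppose that $x_1,\dots,x_m$ are distinct and that the predecessors of each $x_k$ lie in at most $R$ cells of $x_k$. We claim that
$$m\le\binom{h+R}{h}.\tag{C.1}$$
At each node of the prefix tree, number the children $0,1,2,\dots$ in the order in which the sequence first enters them. Let the path to $x_k$ have numbers $n_1,\dots,n_h$. At level $\ell$, at least $n_\ell$ cells of $x_k$ contain a predecessor. Hence $\sum_\ell n_\ell\le R$. Distinct strings have distinct tuples, and there are $\binom{h+R}h$ such tuples.

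**Step 3: Case E.** Let $u\ne v$ first differ in coordinate $\ell_0$. The strings are partitioned into three kinds of subtrees:

1. cells shared by $u$ and $v$;
2. cells of $u$ inside $Q_v(\ell_0,u_{\ell_0})$;
3. cells of $v$ inside $Q_u(\ell_0,v_{\ell_0})$.

The difference $D=G_u-G_v$ is constant on each part. Fix a value of $D$.

On a shared cell with parameters $(\ell,z)$, we have $D\equiv(P_u-P_v)((\ell-1)w+z)\pmod p$. The evaluation points are distinct modulo $p$, and $P_u-P_v$ is a nonconstant polynomial of degree at most $h$ over $\mathbb F_p$. So the value occurs on at most $h$ shared cells.

On the parts of the second kind, $G_v$ is a single constant and $G_u$ takes distinct values. The value therefore occurs on at most one of them. The same holds for the third kind.

Every level set of $D$ is thus a union of at most $h+2$ subtrees. In a separated sequence, the predecessors of $x_k$ lie in a level set that omits $x_k$, and hence in at most $h+2$ cells of $x_k$. By (C.1), the length is at most $\binom{2h+2}h\le4^{h+1}$. Since $M\le4h^24^h$, Step 1 gives $\dim_{\rm E}(\mathcal F_n)=O(h^464^h)$.

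**Step 4: Case ctr.** Fix $v$. Denote its cells by $Q_1,\dots,Q_h$ according to level, and put $Q_{h+1}=\{v\}$. For $u\ne v$, let $\ell_0$ be such that $u\in Q_{\ell_0}$. Because a slot determines its level, $D=G_u-G_v$ has the following properties.

- It vanishes exactly on $Q_1\cup\dots\cup Q_{\ell_0-1}$.
- Inside $Q_{\ell_0}$, it takes distinct values on distinct cells of $u$.
- It is constant on each $Q_\ell$ with $\ell>\ell_0$, and these constants are distinct.

In particular, a nonzero level set of $D$ meets at most two cells of $v$.

Take a sequence separated around $v$. If $x_k\in Q_\ell$ has a predecessor in $Q_\ell$, its witness is nonconstant there, so $\ell=\ell_0$. Its predecessors in $Q_\ell$ then lie in one cell of $u$ that omits $x_k$. By (C.1) with $R=1$, each $Q_\ell$ contains at most $h+1$ terms.

For $k\ge2h+4$, the predecessors of $x_k$ consequently meet at least three cells of $v$. The witness must vanish on them and be nonzero at $x_k$. So $x_k$ lies in a cell of higher index than all its predecessors. This can happen at most $h+1$ times, and the length is at most $3h+4$. Since $M=4h$, Step 1 gives $\dim_{\rm ctr}(\mathcal F_n)=O(h^3)$. ∎

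## D Proof of Lemmas in Appendix B

### D.1 Proof of Lemma B.1

Suppose that $n>d$. The first $d+1$ terms form an eluder sequence at scale $\eta$. Its witnesses have the form $f_k-f^*+\theta_k$, so they are admissible for $\dim_{\rm ctr}$ and $\dim_{\rm E}$. Using the pairs $(y_k,a)$ as points gives an eluder sequence for $\dim_{\rm pair}$. In each case this contradicts $\dim_\star(\mathcal F)\le d$. ∎

### D.2 Proof of Lemma B.2

Let $f_1,\dots,f_n$ be a staircase with $n\ge2$.

**Step 1: one scale.** Put $g_i(j)=f_i(a_i)-f_i(a_j)$. For $j<i$, put $\bar g_i(j)=\max_{k\le j}g_i(k)$. By (S1),
$$g_i(j)\le\bar g_i(j)\le g_i(j)+\epsilon/b.$$
By (S2), $\bar g_i(i-1)\in(\epsilon,1]$. Since $\epsilon\ge1/T$, there are a dyadic $\lambda>\epsilon$ and a set $I\subseteq\{2,\dots,n\}$ such that
$$|I|\ge\frac{n-1}{1+\log_2T},\qquad\bar g_i(i-1)\in(\lambda/2,\lambda]\quad\text{for }i\in I.$$
It suffices to prove $|I|\le\overline N_\star$.

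Set $\beta=\lambda/b$ and $\eta=\lambda/5$, and note that $d\beta^2\le\lambda^2/4096$. For $i\in I$ and $j<i$, define $q_i(j)=\lfloor\bar g_i(j)/\beta\rfloor$. This sequence is nondecreasing in $j$, takes values in $\{0,\dots,b\}$, and satisfies
$$|g_i(j)-\beta q_i(j)|\le\beta.\tag{D.1}$$

Let $i<i'$ belong to $I$, and let $\psi=g_i-g_{i'}+\theta$ for any constant $\theta$. As a function of the arm $a_j$, this is $f_{i'}-f_i$ plus a constant. We have $g_i(i-1)>\lambda/2-\beta$ and $g_i(i)=0$. By (S1), also $g_{i'}(i)\ge g_{i'}(i-1)-\beta$. Therefore
$$\psi(i-1)-\psi(i)>\lambda/2-2\beta>2\eta.\tag{D.2}$$
In particular, $|\psi|>\eta$ at one of the indices $i-1,i$.

**Step 2: homogeneous trees.** A *$0$-tree* is a singleton in $I$. A *$(k+1)$-tree* is a union $J\cup J'$ of two $k$-trees with $\max J<\min J'$, for which there is a *root label* $\ell$ satisfying
$$q_i(j-1)=q_i(j)=\ell\qquad\text{for all }j\in J,\ i\in J'.$$
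The *labels* of a tree are its root label and the labels of its halves. They are exactly the numbers $q_i(j)$ with $j<i$ in the tree. By monotonicity of $q_i$, every label of $J'$ is at least the root label.

Put $B=2(b+1)^2$. We claim that every subset of $I$ of size at least $B^k$ contains a $k$-tree. This is clear for $k=0$. For $k\ge1$, divide the first $(b+1)B^{k-1}$ elements into $b+1$ consecutive blocks of equal size. At least $(b+1)^2B^{k-1}$ elements remain.

For each remaining $i$, there are at most $b$ indices $j$ with $q_i(j-1)\ne q_i(j)$. The intervals $[\min J,\max J]$ spanned by the blocks are disjoint. Hence, for some block $J$, the sequence $q_i$ is constant on $[\min J-1,\max J]$.

There are $(b+1)^2$ choices of a block and a constant. Some $B^{k-1}$ of the remaining indices share the same choice. Apply the induction hypothesis to that block and to those indices, and join the two resulting trees. This proves the claim.

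**Step 3: the case $\star=\mathrm E$.** Let $k=\lceil\log_2(d+1)\rceil$, and suppose that $I$ contains a $(k+1)$-tree. Its $1$-trees form at least $d+1$ pairs
$$i_1<i_1'<i_2<i_2'<\cdots.$$
Put $\psi_t=g_{i_t}-g_{i_t'}$. By (D.2), choose $j_t\in\{i_t-1,i_t\}$ with $|\psi_t(j_t)|>\eta$.

For $r<t$, both $i_t$ and $i_t'$ lie in the right half of the split separating pair $r$ from pair $t$. So $q_{i_t}(j_r)=q_{i_t'}(j_r)$, and (D.1) gives $|\psi_t(j_r)|\le2\beta$. Since $4d\beta^2\le\eta^2$, the arms $a_{j_1},\dots,a_{j_{d+1}}$ form an eluder sequence. This is a contradiction. Hence $|I|<B^{k+1}=d^{O(\log d)}$.

**Step 4: the case $\star=\mathrm{ctr}$.** We first record the Ramsey property of trees. Declare each possible label red or blue. Then every $(k+k')$-tree contains a $k$-tree with only red labels or a $k'$-tree with only blue labels.

This is trivial if $k=0$ or $k'=0$. Otherwise, suppose that the root label is red. By induction, either one half contains a blue $k'$-tree, or both halves contain red $(k-1)$-trees. In the latter case their union is a red $k$-tree. A blue root is symmetric.

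Let $m=\lceil12d^{1/3}\rceil$, choose an integer $r$ with $d^{2/3}\le2^r<2d^{2/3}$, and put $H=(2m+1)(r+1)$. Give the label $\ell$ the *color* $\lfloor\ell m/b\rfloor\in\{0,\dots,m\}$. Labels $\ell,\ell'$ of equal color satisfy $\beta|\ell-\ell'|\le\lambda/m$.

Suppose that $I$ contains an $(H+1)$-tree. Let $\ell_0$ be its root label, and fix $i_0$ in its right half. Starting from its left half, perform the following step $2m$ times. Write the current tree as $J\cup J'$, with depth $k$ and root label $\ell$. All labels of $J'$ have color at least that of $\ell$, so the Ramsey property gives one of two outcomes.

1. The half $J'$ contains an $r$-tree whose labels all have the color of $\ell$. Record this tree together with $\ell$, and continue with $J$.
2. The half $J'$ contains a $(k-1-r)$-tree whose labels all have larger color. Continue with this tree.

Each step lowers the depth by at most $r+1$. Thus all $2m$ steps are possible and leave a tree of positive depth. The least color in the current tree never decreases, and the second outcome increases it. That outcome occurs at most $m$ times, so at least $m$ disjoint trees are recorded.

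The recorded trees contain at least $m2^r\ge d+1$ indices. List them in increasing order and keep the first $d+1$. For an index $i$ in a tree recorded with label $\ell$, define
$$\psi_i=g_i-g_{i_0}-\beta(\ell-\ell_0).$$
By (D.2), choose $j_i\in\{i-1,i\}$ with $|\psi_i(j_i)|>\eta$.

Consider an earlier index $t<i$ in the list. We have $q_{i_0}(j_t)=\ell_0$. If $t$ belongs to another recorded tree, it lies in the left half $J$ of the step that recorded $i$. Then $q_i(j_t)=\ell$, and (D.1) gives $|\psi_i(j_t)|\le2\beta$. If $t$ belongs to the same recorded tree, then $q_i(j_t)$ has the color of $\ell$, and $|\psi_i(j_t)|\le2\beta+\lambda/m$. Summing over the predecessors in the list,
$$\sum_{t<i}\psi_i(j_t)^2\le8d\beta^2+\frac{2\cdot2^r\lambda^2}{m^2}\le\lambda^2\Big(\frac1{512}+\frac1{36}\Big)<\eta^2.$$
Each $-\psi_i$ equals $f_i-f_{i_0}$ plus a constant. We have found an eluder sequence of length $d+1$ centered at $f_{i_0}$, a contradiction. Hence $|I|<B^{H+1}=\exp(O(d^{1/3}\log^2d))$.

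**Step 5: the case $\star=\mathrm{pair}$.** Let $i_0=\max I$. For $j\le i$ in $I\setminus\{i_0\}$, put
$$\psi_i(j)=(g_i-g_{i_0})(j-1)-(g_i-g_{i_0})(j).$$
This is the value of an admissible witness at the pair $(a_{j-1},a_j)$. By (D.2), $\psi_i(i)>\eta$. For $j<i$, (D.1) gives $|\psi_i(j)|\le4\beta$ unless $q_i$ or $q_{i_0}$ changes between $j-1$ and $j$. Each $i$ has at most $2b$ such exceptions.

Color $I\setminus\{i_0\}$ greedily with $2b+1$ colors, so that no index shares a color with one of its exceptions. Since $16d\beta^2\le\eta^2$, any $d+1$ indices of one color would form an eluder sequence. Therefore $|I|\le1+(2b+1)d=O(d^{3/2})$. ∎

### D.3 Proof of Lemma B.3

The case $\sigma=0$ is immediate. For $\sigma>0$, let $x$ precede $y$ with separating pivot $p$. Write $u=f^*(x)-f^*(p)$ and $v=f^*(p)-f^*(y)$, and let $\hat u,\hat v$ be their estimates. Both estimates are nonnegative, so $u,v\ge-\tau$.

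If $u,v\le8\sigma$, then $|\hat u+\hat v-u-v|\le2\tau$. Otherwise, both $\phi(u+v)$ and $\phi(\hat u+\hat v)$ lie in $[8\sigma-\tau,8\sigma]$. In either case,
$$|\tilde\Delta(x,y)-\phi(f^*(x)-f^*(y))|\le2\tau.$$
Thus $f^*$ is retained. Every retained function is compatible with $S$, because $4\tau=\sigma/b$. Finally, $f^*(x)-f^*(y)=u+v\ge-2\tau\ge-\sigma$, which proves the claim about the top arm. ∎

### D.4 Proof of Lemma B.4

Call $i\in\{0,\dots,4N\}$ *exceptional* if $f_i$ escapes the top arms of the other $4N$ draws. By exchangeability, it suffices to show that at most $N$ indices are exceptional.

Exceptional indices have distinct top arms. Arrange them in decreasing order under $\succ_{f^*}$. Compatibility gives (S1), and the strict inequality in the definition of escape gives (S2). They form a staircase, so there are at most $s$ of them by Lemma B.2. For $\sigma=0$, this argument uses only that $\succ_{f^*}$ is a fixed strict total order.

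For $\sigma>0$, also cover $[0,1]$ by $\lceil2/\sigma\rceil$ intervals of length $\sigma/2$. Consider the exceptional indices whose top arms have true reward in one interval, and choose one of these arms as an anchor $a$. Every other such index $i$ satisfies
$$\mathrm{err}_{f_i}(a_{f_i},a)>\epsilon-\sigma/2\ge\epsilon/2.$$
By (B.2), its error at each of the other arms in this group is at most $\sigma/b\le\epsilon/(2\sqrt d)$. Lemma B.1 bounds the size of the group by $d+1$. Summing over the intervals gives the second bound in (B.1). ∎

## E Auxiliary Lemmas

**Lemma E.1** (Ailon and Mohri, 2008). On any fixed tournament with $n$ vertices, transitive or not, QuickSort with uniformly random pivots examines $O(n\log n)$ edges in expectation.
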